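# ONE WITNESS IS ENOUGH: A SHORT PROOF OF THE HARD RAVEN THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin's hard raven theorem determines which of nine modes of convergence to the truth can be achieved by an inquirer who asks whether all ravens are black and cannot count on ever meeting a counterexample. It also shows that the highest achievable mode requires enumerative induction. The original proof treats three impossibilities separately, the crucial one by means of a forcing lemma. This paper obtains all three from a single state of the world, with no forcing lemma. The argument is self-contained and gives the theorem in full. It uses only part of the stability assumption, and that part, given the other assumptions, is equivalent to avoiding counterinduction.

## §1. Introduction.

Formal learning theory, in the tradition of Putnam [8] and Gold [4], defends an inductive rule by showing that some standard of reliability cannot be met without it. Such a defense needs two facts: the standard is the best available, and every method that meets it obeys the rule.

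Lin [6] supplies both facts for the inference from black ravens observed to the blackness of *all* ravens, including those that will never be observed. No method finds the truth about that question in every possible state. But a method can find it almost everywhere, on a maximal domain, and stably, and any method that does so must be inductive. This is his main result, the *hard raven theorem* [6, Theorem 7.6].

My aim is a simpler proof of that theorem. Section 2 describes the existing proof and Section 3 the shortcut. Section 4 gives the definitions. Section 5 contains the entire new proof, which relies on no outside result. Section 6 records two by-products, proved in the Appendix. Terms appear in **boldface** where they are defined.

## §2. The existing proof.

Besides exhibiting a successful method, one has to show that three things are impossible:

1. convergence everywhere;
2. convergence almost everywhere with perfect monotonicity;
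3. convergence almost everywhere with stability, by a method that is sometimes counterinductive.

Lin gives a separate argument for each [6, Propositions 4.6, 7.3, and A.1]. The third, which he singles out as crucial, rests on his *forcing lemma* [6, Lemma A.3]. With that lemma unfolded, it runs as follows. Suppose a method says `No` without having seen a counterexample. Choose a smaller neighborhood of `Yes` states throughout which it converges. Choose a state in that neighborhood. Choose a later stage at which the method says `Yes`, and cut the data off there. Finally, choose a `No` state that continues those data. In this last state the method has retracted a truth.

Arguments that force a change of opinion are standard in learning-theoretic work on induction and Ockham's razor [3, 5, 9]. I know of no other proof of the hard raven theorem.¹

> ¹ Lin returns to the argument from stability against counterinduction in the survey [7]. I cite it from memory; as I recall, it treats the easy version of the problem, in which a counterexample, if there is one, is bound to be observed.

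## §3. A shortcut.

The idea is to keep the whole data stream and *change only the truth*.

Start from any data that contain no counterexample. A method that converges almost everywhere settles on `Yes` along some infinite continuation that also contains no counterexample. But the very same stream occurs in a state in which a nonblack raven stays hidden forever. In that state the method settles on a falsehood, and this one fact yields all three impossibilities:

- The method does not converge everywhere, since it fails there.
- It is not perfectly monotonic, since it asserts a falsehood there.
- If it is stable, it did not say `No` on the initial data, since it would then have been right there and stayed right.

So one choice of a stream replaces the three arguments and the forcing lemma. No retraction has to be produced.

The other ingredients are Lin's, and are proved afresh below: the successful method $M^*$, its verification, and the closing comparison of domains. He also pairs states that share a stream, to rule out everywhere convergence and to establish maximality, and the stream I use occurs inside his proof of the forcing lemma. What I add is the observation that pairing on *that* stream settles every impossibility at once.

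## §4. Ravens and modes: The definitions.

The notions in this section are those of [6], in lighter notation.

**Definition 4.1.** The possible data are `+` (a black raven), `0` (a nonraven), and `-` (a nonblack raven). A **data sequence** $\sigma$ is a finite string of data, and a **stream** $e$ is an infinite one. Write $e|n$ for the first $n$ entries of $e$.² A sequence or stream is **clean** if `-` does not occur in it. The **hard raven problem** has the hypotheses `Yes` (all ravens are black) and `No`, and the set of **states**

$$\mathcal S=\{(\texttt{Yes},e): e\text{ is a clean stream}\}\ \cup\ \{(\texttt{No},e): e\text{ is any stream}\}.$$

The **truth** in $(h,e)$ is $h$. The states $(\texttt{No},e)$ with $e$ clean are the **Cartesian scenarios**, and $C$ is the set of them.

> ² The empty sequence (stage $0$) may be admitted or excluded, provided the same convention is used throughout.

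**Definition 4.2.** A **method** $M$ assigns to each data sequence a hypothesis or `?` (suspension of judgment). Its **domain of convergence** is

$$D(M)=\{(h,e)\in\mathcal S: M(e|n)=h\text{ for all sufficiently large }n\}.$$

**Definition 4.3.** Let $|h|$ be the set of states in which $h$ is true, and $|\sigma|$ the set of states whose stream begins with $\sigma$. The **basic open sets** of $|h|$ are the nonempty sets $|h|\cap|\sigma|$. A subset $N$ of $|h|$ is **negligible** (nowhere dense) if each basic open set of $|h|$ includes one that is disjoint from $N$.

**Definition 4.4.** A method $M$ converges to the truth

- **everywhere** if $D(M)=\mathcal S$;
- **almost everywhere** if $|h|\setminus D(M)$ is negligible in $|h|$ for each hypothesis $h$;
- **on a maximal domain** if no method $M'$ has $D(M')\supsetneq D(M)$;
- **stably** if, in each state $(h,e)$, $M(e|n)=h$ implies $M(e|m)=h$ for all $m\ge n$;
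- with **perfect monotonicity** if, in each state $(h,e)$, $M(e|n)\ne\texttt{?}$ implies $M(e|m)=h$ for all $m\ge n$.

**Definition 4.5.** A method $M$ is **never counterinductive** if $M(\sigma)\neq\texttt{No}$ for each clean $\sigma$. It is **enumeratively inductive** if its outputs converge to `Yes` along each clean stream, that is, if $|\texttt{Yes}|\subseteq D(M)$.

These last two properties are what Lin means by following full enumerative induction rather than counterinduction or the skeptical policy [6, Proposition 7.5].

## §5. "Almost everywhere" + "stable" + "maximal" ⇒ "inductive".

Let $M^*$ output `Yes` on clean data sequences and `No` on all others.

**Proposition 5.1.** *We have $D(M^*)=\mathcal S\setminus C$, and $M^*$ converges stably, almost everywhere, and on a maximal domain.*

*Proof.* In a `Yes` state, $M^*$ is always right. In a `No` state, it is right exactly when `-` has already appeared. So it is stable, and $D(M^*)=\mathcal S\setminus C$. Appending `-` to $\sigma$ shrinks $|\texttt{No}|\cap|\sigma|$ to a basic open set disjoint from $C$, so $C$ is negligible in $|\texttt{No}|$ and $M^*$ converges almost everywhere. A strictly larger domain would contain some $(\texttt{No},e)\in C$ as well as $(\texttt{Yes},e)$, which would give the outputs along $e$ two limits. □

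**Proposition 5.2.** *Let $M$ converge almost everywhere. Then it converges neither everywhere nor with perfect monotonicity. If it is stable, it is never counterinductive. If its domain is also maximal, it is enumeratively inductive.*

*Proof.* Let $\sigma$ be any clean data sequence. The basic open set $|\texttt{Yes}|\cap|\sigma|$ cannot lie inside a negligible set, so $M$ converges to `Yes` along some clean stream $e$ that begins with $\sigma$. In the state $(\texttt{No},e)$, therefore, $M$ outputs a falsehood from some stage on. This rules out both everywhere convergence and perfect monotonicity. If $M$ is stable, it also rules out $M(\sigma)=\texttt{No}$, since that output would be true in this state and so would be kept forever.

As $\sigma$ was arbitrary, a stable $M$ is never counterinductive. Hence $D(M)\subseteq\mathcal S\setminus C=D(M^*)$. If $D(M)$ is maximal, equality holds, and so $|\texttt{Yes}|\subseteq D(M)$. □

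The two propositions together are Lin's theorem.

**Theorem 5.3 (Hard Raven Theorem).** *For the hard raven problem, exactly four of the following nine modes of convergence are achievable:*

| | no further requirement | stable | perfectly monotonic |
|---|---|---|---|
| **everywhere** | unachievable | unachievable | unachievable |
| **almost everywhere + maximal** | achievable | achievable (★) | unachievable |
| **almost everywhere** | achievable | achievable | unachievable |

*Every method that achieves (★), the strongest of the four, is never counterinductive and is enumeratively inductive.*

*Proof.* Proposition 5.1 gives the four positive entries. All nine modes imply almost everywhere convergence, so Proposition 5.2 gives the rest. □

## §6. Two by-products.

Nothing in this section is needed for Theorem 5.3.

***6.1. How much stability is used.*** Stability makes two demands. Inside its domain of convergence, a method must never drop the truth.³ Outside that domain, it must never output the truth at all. The proof above uses only the second demand.

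> ³ This first demand corresponds to the ban on U-shaped learning; see [2] and [6, footnote 23].

**Definition 6.1.** A method is **weakly stable** if it converges to the truth in every state in which it outputs the truth at least once.

**Proposition 6.2.** *Let $M$ converge almost everywhere and on a maximal domain for the hard raven problem. Then $M$ is weakly stable if and only if it is never counterinductive. In that case it is also enumeratively inductive.*

This strictly strengthens the last clause of Theorem 5.3. For example, alter $M^*$ so that it outputs `Yes` on the single sequence (`-`, `-`). The domain is unchanged and the method is still never counterinductive, so it is weakly stable. But it is not stable, since it retracts a true `No`. A retraction, which is where the forcing argument ends, thus does not by itself violate weak stability.

***6.2. Ockham's razor.*** Keeping the whole stream also removes the forcing lemma from Lin's second main result [6, Theorem 8.3]. That result concerns an arbitrary **problem**: a set of hypotheses, a set $\mathcal E$ of data sequences, and a set $\mathcal S$ of states $(h,e)$ whose streams have all their initial segments in $\mathcal E$. Definitions 4.2–4.4 carry over.

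**Definition 6.3.** A sequence $\sigma\in\mathcal E$ is **compatible** with $h$ if $|h|\cap|\sigma|\neq\varnothing$. Let $\mathcal E(h)$ be the set of such sequences. A method $M$ follows **Ockham's tenacious razor** if, whenever $M(\sigma)$ is a hypothesis $h$:

1. (Razor) no hypothesis $h'$ has $\sigma\in\mathcal E(h')\subsetneq\mathcal E(h)$;
2. (Tenacity) $M(\tau)=h$ for each $\tau\in\mathcal E(h)$ that extends $\sigma$.

**Theorem 6.4 (Ockham Stability Theorem).** *For any problem, a method that converges almost everywhere is stable if and only if it follows Ockham's tenacious razor.*⁴

> ⁴ Tenacity is the analogue of Angluin's conservativeness [1], and the razor reflects the familiar fact that a conservative learner cannot recover from an overly general guess. The equivalence of tenacity and stability, reproved below, is Lemma A.4 of [6], for which Lin thanks Gordon Belot.

## §7. Conclusion.

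A method that converges almost everywhere can be led, from any clean data, into a Cartesian scenario in which it settles on the wrong answer. That scenario shows both why the five higher modes are out of reach and why a stable method cannot be counterinductive. A comparison with $M^*$ then excludes the skeptical policy. The argument never needs to forbid a temporary loss of the truth. It needs only that a method which has once found the truth eventually settles on it.

## §A. Appendix.

***A.1. Proof of Proposition 6.2.*** Suppose that $M$ is weakly stable, and let $\sigma$ be clean. Choose $e$ as in the proof of Proposition 5.2. The state $(\texttt{No},e)$ lies outside $D(M)$, so $M$ never outputs `No` along $e$. In particular, $M(\sigma)\neq\texttt{No}$.

Conversely, suppose that $M$ is never counterinductive. Then it never outputs the truth in a state of $C$. So $D(M)\subseteq\mathcal S\setminus C=D(M^*)$, and maximality gives $D(M)=\mathcal S\setminus C$. Thus $D(M)$ contains every state in which $M$ ever outputs the truth, and it includes $|\texttt{Yes}|$. □

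***A.2. Proof of Theorem 6.4.*** Let $\sigma$ have length $n$. Its extensions in $\mathcal E(h)$ are exactly the sequences $e|m$ with $(h,e)\in|h|\cap|\sigma|$ and $m\geq n$. So tenacity and stability are the same condition.

It remains to derive the razor condition for a stable $M$ that converges almost everywhere. Suppose that $M(\sigma)=h$ and $\sigma\in\mathcal E(h')\subseteq\mathcal E(h)$. The basic open set $|h'|\cap|\sigma|$ contains a state $(h',e)\in D(M)$. Every initial segment of $e$ is compatible with $h'$, and hence with $h$. By tenacity, the outputs along $e$ converge to $h$. They also converge to $h'$, so $h'=h$ and the inclusion is not strict. □
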